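# Feudal Q-learning on arbitrary two-level problems: a counterexample and a convergent scheme with near-optimal rate

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- Shows that Feudal Q-learning with Boltzmann or ε-greedy policies can fail to converge despite timescale separation.
- Gives a policy selection rule under which the Q-learning updates converge on every explorable finite problem.
- Proves an almost sure rate with the optimal exponent, without uniqueness or genericity assumptions.
- Bounds the limit points of the unmodified algorithm.

## ABSTRACT

In Feudal Q-learning, a high-level and a low-level learner each determine the environment faced by the other. Manenti and Iannelli stated that the two Q-functions converge to a solution of the coupled Bellman equations when the low level learns on a faster timescale. We show that this can fail on a deterministic system with six states. We then keep the Q-learning targets and change how policies and step-sizes are selected. On every finite problem that permits infinite exploration, the resulting model-free scheme is stable, and its Q-functions and nominal policies converge almost surely to a single exact solution at rate $O(\log^2 n/\sqrt n)$. It uses one trajectory and a common step-size for both levels, and the exponent $1/2$ cannot be improved. The proof rests on a structural fact: every two-level problem, however degenerate, has a solution near which a linear error bound holds. For the unmodified algorithm, we give a computable box containing all limit points, which yields sufficient conditions for convergence without timescale separation.

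## 1. Introduction

Hierarchical Reinforcement Learning (HRL) divides a decision problem among policies acting at different temporal resolutions. In Feudal RL [2], a high-level policy issues goals and a low-level policy is rewarded for pursuing them. When both are trained by Q-learning [3], neither faces a stationary environment, and the classical convergence theory does not apply.

The closest work is that of Manenti and Iannelli [1], whose model we adopt. They describe the levels as two interdependent infinite-horizon Markov Decision Processes (MDPs). Their Theorem 1 states that the iterates are almost surely bounded and converge to a solution of the coupled Bellman equations. It assumes separated timescales and Lipschitz policies that are greedy in the limit, and it provides no rate. We show that the convergence claim fails for the Boltzmann policies it is meant to cover. A valid theorem must therefore modify the algorithm or restrict the problem, and we prove one theorem of each kind.

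Other guarantees for HRL rely on additional structure. In [4,5], the low level converges independently of the high level. In [6], the levels share one objective, and the analysis concerns policy updates without sampling noise.

Without such structure, the levels play a general-sum stochastic game. For these games, [7] bounds the error of Stackelberg value iteration up to a non-vanishing term, [8] proves local convergence to approximate equilibria, and [9] analyzes an actor-critic method asymptotically. Q-learning with policies frozen over long phases was developed in [10] for weakly acyclic games and in [11] for symmetric games. Testing a policy and redrawing it after a failure goes back to [12]. An annealed and localized version of that procedure converges almost surely in generic repeated matrix games [13].

We borrow the frozen phases and the testing from [10–13]. Genericity, however, is not available in Feudal RL: two goals that induce the same behaviour have the same high-level value, whatever the environment reward. Our main new ingredient is an error bound that takes the place of genericity and also delivers a rate. To our knowledge, no earlier Q-learning scheme is proved to reach an exact solution of every explorable feudal problem, with or without a rate.

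Our contributions are the following:

- We construct a problem on which Feudal Q-learning stays away from every solution with probability arbitrarily close to one (Proposition 1).
- We introduce *anchored* Feudal Q-learning and prove stability and almost sure convergence at rate $O(\log^2 n/\sqrt n)$, with no condition on the coupling between the levels (Theorem 1).
- We bound the limit points of the unmodified algorithm, and show that a sufficiently weighted extrinsic reward makes its high level converge to the optimal flat value (Theorem 2 and Corollary 1).
- We show that the limit in Theorem 1 is a Nash equilibrium but need not be a Stackelberg equilibrium.

*Notation.* The norm $\|\cdot\|$ is the maximum norm, and $\operatorname{dist}$ is the associated distance. Inequalities, maxima and limits of tables are entrywise. Logarithms are natural, and "a.s." means almost surely.

## 2. Problem formulation

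Let $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ be an MDP. Once every $T\ge1$ steps, the high level selects a goal $\omega\in\Omega$. The low level selects all actions and receives its own reward $r^{\rm l}$. The levels have discount factors $\gamma^{\rm h},\gamma^{\rm l}\in(0,1)$.

**Assumption 1 (Finite problem).** The sets $\mathcal S,\mathcal A,\Omega$ are finite, and $r,r^{\rm l}$ are deterministic real-valued functions.

**Assumption 2 (Explorability).** Under uniformly random actions, the chain $s_0,s_T,s_{2T},\dots$ is irreducible on $\mathcal S$.

Assumption 2 is implied by the infinite exploration assumption of [1], which requires every state to recur at decision epochs.

### 2.1. High-level MDP

The high level has states $s\in\mathcal S$, actions $\omega\in\Omega$ and policy $\pi^{\rm h}$. Given a low-level policy $\pi^{\rm l}$, its Bellman operator is

$$
(\mathcal T^{\rm h}_{\pi^{\rm l}}Q^{\rm h})(s,\omega)=\mathbb E\Big[\sum_{k=0}^{T-1}(\gamma^{\rm h})^k r(s_k,a_k)+(\gamma^{\rm h})^T\max_{\omega'}Q^{\rm h}(s_T,\omega')\Big],\tag{1}
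$$

where $s_0=s$ and $a_k\sim\pi^{\rm l}(\cdot|s_k,\omega,k)$.

### 2.2. Low-level MDP

The low level has states $z=(s,\omega,j)\in\mathcal S^{\rm l}:=\mathcal S\times\Omega\times\{0,\dots,T-1\}$. After action $a$, the system moves to $s^+\sim P(\cdot|s,a)$. If $j<T-1$, then $z^+=(s^+,\omega,j+1)$. Otherwise $z^+=(s^+,\omega^+,0)$ with $\omega^+\sim\pi^{\rm h}(\cdot|s^+)$. (Eq. (5) of [1] conditions the new goal on $s$; we use $s^+$, in agreement with the high-level MDP there.) The Bellman operator is

$$
(\mathcal T^{\rm l}_{\pi^{\rm h}}Q^{\rm l})(z,a)=r^{\rm l}(z,a)+\gamma^{\rm l}\,\mathbb E\big[\max_{a'}Q^{\rm l}(z^+,a')\big].\tag{2}
$$

### 2.3. Problem statement

Let $\mathcal Z=\mathcal S\sqcup\mathcal S^{\rm l}$ be the set of decision points. The set of choices $\mathcal C(z)$ is $\Omega$ for $z\in\mathcal S$ and $\mathcal A$ for $z\in\mathcal S^{\rm l}$. We regard $Q=(Q^{\rm h},Q^{\rm l})$ as one table with $d$ entries $e=(z,c)$, and write $\Pi\subset\mathbb R^d$ for the set of stationary randomized pairs $\pi=(\pi^{\rm h},\pi^{\rm l})$.

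Together, (1) and (2) define a monotone operator $\mathcal T_\pi$, which is a contraction with modulus $\bar\gamma=\max\{(\gamma^{\rm h})^T,\gamma^{\rm l}\}$. Denote its fixed point by $Q[\pi]$. As in [1, Eq. (7)], we seek a *solution*, namely a pair $(Q^*,\pi^*)$ with

$$
Q^*=Q[\pi^*],\qquad \operatorname{supp}\pi^*(\cdot|z)\subseteq\arg\max_c Q^*(z,c)\quad\text{for all }z.\tag{3}
$$

Since $\mathcal T_\pi Q$ is polynomial in $\pi$ and the fixed points are uniformly bounded, there is a constant $\Lambda$ such that

$$
\|Q[\pi]-Q[\pi']\|\le\frac{\|\mathcal T_\pi Q[\pi']-\mathcal T_{\pi'}Q[\pi']\|}{1-\bar\gamma}\le\Lambda\|\pi-\pi'\|.\tag{4}
$$

Kakutani's theorem, applied to the correspondence sending $\pi$ to the policies greedy for $Q[\pi]$, shows that a solution exists (cf. [14]).

## 3. Convergence and stability guarantees

We first recall the updates and show how they can fail. We then introduce the anchored rule and state the guarantees.

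### 3.1. Feudal Q-learning updates

Iteration $n$ starts from a state $s_0$ and a goal $\omega$. It generates actions $a_0,\dots,a_{T-1}$, states $s_1,\dots,s_T$ and the next goal $\omega^+$. Put $z_k=(s_k,\omega,k)$ for $k<T$ and $z_T=(s_T,\omega^+,0)$. The update is

$$
Q^{n+1}(e)=(1-\alpha_n(e))Q^n(e)+\alpha_n(e)Y_n(e),\tag{5}
$$

where $\alpha_n(e)\in[0,1]$ vanishes at unvisited entries, and the targets are

$$
\begin{aligned}
Y_n(s_0,\omega)&=\sum_{k=0}^{T-1}(\gamma^{\rm h})^k r(s_k,a_k)+(\gamma^{\rm h})^T\max_{\omega'}Q^{{\rm h},n}(s_T,\omega'),\\
Y_n(z_k,a_k)&=r^{\rm l}(z_k,a_k)+\gamma^{\rm l}\max_{a'}Q^{{\rm l},n}(z_{k+1},a').
\end{aligned}\tag{6}
$$

In [1], the step-size is $\beta(n)$ at the high level and $\alpha(n)$ at the low level, with $\beta(n)/\alpha(n)\to0$. Each policy is a function of the current table of its level.

### 3.2. Timescale separation does not ensure convergence

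Lemma 2 of [1] asserts that the slow ODE has a globally asymptotically stable equilibrium, on the grounds that (1) is a contraction. That contraction holds for a fixed $\pi^{\rm l}$. Along the slow ODE, however, $\pi^{\rm l}$ depends on $Q^{\rm h}$. The next result shows that this gap cannot be closed.

**Proposition 1 (Non-convergence).** *There is a deterministic problem satisfying Assumptions 1 and 2, with $|\mathcal S|=6$, $|\Omega|=2$, $|\mathcal A|=3$ and $T=1$, such that:*

*a) No solution has deterministic policies.*

*b) Number the iterations from $n_0$, and take $\alpha(n)=n^{-0.6}$ and $\beta(n)=n^{-0.8}$. Use Boltzmann policies with inverse temperature $10^{-3}\log n$, or ε-greedy policies with $\epsilon=n^{-0.04}$. For every initial table in a nonempty open set, with probability tending to one as $n_0\to\infty$, the sequence $Q^n$ does not converge and satisfies $\|Q^n-Q^*\|\ge1/6$ for every $n$ and every solution.*

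The proof is in Appendix B, which also discusses the assumptions of [1]. The step-size exponents are those of the experiments in [1]. Turn-based games without deterministic stationary equilibria are known from [15], and our odd cycle of incentives is inspired by Jordan's three-player game [16]. The additional work is to control the asynchronous stochastic iterates.

### 3.3. Anchored policy selection

A *support* $B$ assigns a nonempty set $B(z)\subseteq\mathcal C(z)$ to each decision point. Let $\Pi_B$ be the set of policy pairs supported in $B$, and define

$$
\operatorname{gap}_B(Q)=\max_{z,\;c\in B(z)}\Big(\max_{c'}Q(z,c')-Q(z,c)\Big),\qquad \phi_B(\pi)=\operatorname{gap}_B(Q[\pi]).\tag{7}
$$

Every element of $\Pi_B^*:=\{\pi\in\Pi_B:\phi_B(\pi)=0\}$ gives a solution, and every solution arises in this way for some $B$.

*Anchored Feudal Q-learning* runs (5) in consecutive trials, each of which estimates $\phi_B$ at one policy pair. Neither the system nor the table is reset between trials.

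**Trials.** Suppose the $m$-th trial since the start of learning tests $\pi\in\Pi_B$ with tolerance $\delta\in(0,1]$. Set

$$
\ell=8+\log(m/\delta),\qquad \alpha=(\delta/\ell)^2,\qquad \epsilon=1/\log\ell.\tag{8}
$$

1. Each goal and each action is independently declared *exploratory* with probability $\epsilon$ and is then drawn uniformly. Otherwise it is drawn from $\pi$.
2. Visited entries are updated with step-size $\alpha$, unless the other level explored in their target. Thus the high-level update is skipped if any of the $T$ actions was exploratory, and the last low-level update is skipped if $\omega^+$ was exploratory. This is analogous to the cutting of traces in [3].
3. A *sweep* ends once every entry has been updated at least $1/\alpha$ times in it. The trial consists of $\lceil2\ell/(1-\bar\gamma)\rceil$ sweeps.
4. The trial *passes* if its final table satisfies $\operatorname{gap}_B(Q)\le\delta$.

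**Choice of the policies to test.**

1. *Start an attempt.* Draw an integer $R\ge1$ with $\mathbb P(R=k)=2^{-k}$, a uniformly random support $B$, and a uniformly random *anchor* $\bar\pi\in\Pi_B$. Set $\varrho=1/R$.
2. *Run a stage.* Divide the cube of radius $\varrho$ around $\bar\pi$ into $(2R^2)^d$ cubes of side $\varrho/R^2$. From each cube that meets $\Pi_B$, pick one point of $\Pi_B$. Test these points in turn with tolerance $\delta=\varrho/R$.
3. At the first pass, make the tested pair the new anchor, halve $\varrho$, and begin a new stage. If all points fail, start a new attempt.

The scheme uses no model of $P$ and no mixing-time bound. The following two lemmas, proved in Appendix C, explain why it works.

**Lemma 1 (Linear error bound near some solution).** *If $\Pi_B^*\neq\emptyset$, there are $\pi^\circ\in\Pi_B^*$ and $\kappa,\rho>0$ such that*

$$
\operatorname{dist}(\pi,\Pi_B^*)\le\kappa\,\phi_B(\pi)\qquad\text{for all }\pi\in\Pi_B\text{ with }\|\pi-\pi^\circ\|\le\rho.\tag{9}
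$$

**Lemma 2 (Accuracy of the trials).** *Under Assumptions 1 and 2, a.s. every trial ends, and all but finitely many trials are accurate in the following sense:*

*a) the trial lasts at most $\ell^4/\delta^2$ iterations;*

*b) throughout the trial, $\|Q^n-Q[\pi]\|$ exceeds its initial value by at most $\delta/8$;*

*c) at the end of the trial, $\|Q^n-Q[\pi]\|\le\delta/4$.*

Near $\pi^\circ$, a pair that passes an accurate trial is within $O(\delta)$ of an exact solution. A bounded number of further trials therefore suffices to halve the error.

### 3.4. Theoretical guarantees

Let $\pi^n$ be the pair on trial at iteration $n$, and put

$$
M=\max\Big\{1,\ \|Q^0\|,\ \frac{\|r\|}{1-\gamma^{\rm h}},\ \frac{\|r^{\rm l}\|}{1-\gamma^{\rm l}}\Big\}.
$$

**Theorem 1 (Convergence, rate and stability).** *Under Assumptions 1 and 2, anchored Feudal Q-learning has the following properties for every initialization:*

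*a) There is a random solution $(Q^*,\pi^*)$ of (3) such that*

$$
\|Q^n-Q^*\|+\|\pi^n-\pi^*\|=O\Big(\frac{\log^2n}{\sqrt n}\Big)\quad\text{a.s.}\tag{10}
$$

*b) On every sample path, $\sup_n\|Q^n\|\le M$.*

**Proof.** See Appendix C. □

Every entry is visited infinitely often and $\epsilon\to0$, so the scheme is greedy in the limit with infinite exploration. The executed policies differ from $\pi^n$ by at most $\epsilon$ and also converge to $\pi^*$, though more slowly. The constant in (10) is random and depends on the problem. A stage can contain exponentially many trials in $d$, so we do not claim polynomial sample complexity.

**Remark 1 (The exponent is optimal).** No algorithm has error $o(n^{-1/2})$ a.s. on every problem. Take $T=1$, one goal, one action, $\mathcal S=\{0,1\}$, $r(s)=s$, and independent Bernoulli($p$) states. Then $Q^{{\rm h},*}(0)=\gamma^{\rm h}p/(1-\gamma^{\rm h})$. Such an algorithm would give estimators $\hat p_n$ with

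$$
f_n(p):=\mathbb P_p\big(|\hat p_n-p|\ge0.1/\sqrt n\big)\to0\quad\text{for all }p\in(0,1),
$$

and hence $\int_0^1f_n\to0$. For $p\in[1/4,1/2]$, Pinsker's inequality bounds by $1/2$ the total variation distance between $n$ samples under $p$ and under $p+0.2/\sqrt n$. Thus $f_n(p)+f_n(p+0.2/\sqrt n)\ge1/2$, and integration gives a contradiction.

We now return to the unmodified algorithm, in which iteration $n$ draws all choices from a pair $\pi^n$ determined by the past.

**Assumption 3 (Step-sizes and greediness).** Each $\alpha_n(e)$ is the indicator of a visit to $e$ times a number in $[0,1]$ fixed before iteration $n$. Almost surely:

a) $\sum_n\alpha_n(e)=\infty$ and $\sum_n\alpha_n(e)^2<\infty$ for every $e$;

b) $\max_cQ^n(z,c)-\sum_c\pi^n(c|z)Q^n(z,c)\to0$ for every $z$.

This permits ε-greedy policies and any ratio between the step-sizes of the levels.

For a support $B$, let $\underline Q_B$ and $\overline Q_B$ be the fixed points of the contractions $Q\mapsto\min_{\pi\in\Pi_B}\mathcal T_\pi Q$ and $Q\mapsto\max_{\pi\in\Pi_B}\mathcal T_\pi Q$. In the spirit of action elimination [17], start from $B(z)=\mathcal C(z)$ and delete every choice $c$ with

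$$
\overline Q_B(z,c)<\max_{c'}\underline Q_B(z,c').\tag{11}
$$

Repeat until nothing changes, which takes at most $d$ rounds, and call the result $B_\infty$.

**Theorem 2 (Limit points of the unmodified algorithm).** *Under Assumptions 1 and 3, $\sup_n\|Q^n\|\le M$ and*

$$
\underline Q_{B_\infty}\le\liminf_nQ^n\le\limsup_nQ^n\le\overline Q_{B_\infty}\quad\text{a.s.}\tag{12}
$$

*The table of every solution lies in the same box. In particular, if the two bounds coincide, as they do when every $B_\infty(z)$ is a singleton, then $Q^*$ is unique and $Q^n\to Q^*$ a.s.*

The next consequence concerns the weighted extrinsic reward studied experimentally in [1, Section 5.2]. Let $Q^{\rm flat}$ and $V^{\rm flat}$ be the optimal value functions of the original MDP. Let $\Delta$ be the smallest positive value of $V^{\rm flat}(s)-Q^{\rm flat}(s,a)$, with $\Delta=\infty$ if there is none.

**Corollary 1 (Extrinsic reward at the low level).** *Let $\gamma^{\rm h}=\gamma^{\rm l}=\gamma$ and $r^{\rm l}=\zeta r+r^{\rm int}$, where $0\le r^{\rm int}\le1$ and $\zeta>1/((1-\gamma)\Delta)$. Under Assumptions 1 and 3, $Q^{{\rm h},n}(s,\omega)\to V^{\rm flat}(s)$ a.s. for all $s,\omega$.*

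Both results are proved in Appendix A.

## 4. Game-theoretic interpretation

Equation (3) says that each policy is optimal against the other from every state. The limit in Theorem 1 is therefore a stationary Nash equilibrium.

It need not be a Stackelberg equilibrium, contrary to [1, Lemma 3]. In the problem of Appendix B, the discount factor $\gamma$ is small and every solution has $Q^{{\rm h},*}(u_1,1)=O(\gamma)$. Suppose the high level commits to goal $1$ at $u_1$ and goal $0$ elsewhere. The low level's best response at $(u_1,1)$ is then the action $+$, and the same entry becomes $10+O(\gamma)$.

The feudal model also contains all two-player turn-based discounted games. Consider such a game with action set $\mathcal A$, discount factor $\gamma$ and rewards $r_1,r_2\in[0,1]$. Set $T=1$, $\Omega=\mathcal A$, $\gamma^{\rm h}=\gamma^{\rm l}=\gamma$, $r=r_1$ and

$$
r^{\rm l}((s,\omega,0),a)=r_2(s,a)-\frac{2}{1-\gamma}\,\mathbb 1\{\text{player 1 moves at }s,\ a\ne\omega\}.
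$$

At a solution, the penalty forces $a=\omega$ in the states of player 1, so the high level selects an optimal action for that player. In the remaining states, $Q^{{\rm l},*}$ does not depend on $\omega$, and the low level selects an optimal action for player 2. The induced action distributions thus form a stationary Nash equilibrium.

Theorem 1 consequently applies to every such game satisfying Assumption 2. Approximating these equilibria is PPAD-hard [18,19], which suggests that an efficient scheme should not be expected at this level of generality.

## 5. Conclusions and outlook

Making the low level faster does not by itself make Feudal Q-learning converge. With anchored policy selection, the same Q-learning targets lead to an exact solution of every explorable two-level problem, at the optimal rate in $n$ up to logarithmic factors. Without anchoring, the elimination procedure bounds the possible limits.

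Two questions remain open. The first is which useful classes of goals admit constants polynomial in the size of the problem. The second is what rate is possible with more levels, since the proof of Lemma 1 uses the fact that each decision affects only one other level.

## Appendix A. Noise decomposition and proof of Theorem 2

*Stability.* If $\|Q^n\|\le M$, every target in (6) has absolute value at most $M$. Since (5) is a convex combination, $\|Q^n\|\le M$ for all $n$, as in flat Q-learning [20]. This holds for any policies. Likewise, $\|Q[\pi]\|\le M$.

*Noise.* We separate the noise as in [21]. When $e$ is updated, put $\xi_n(e)=Y_n(e)-(\mathcal T_{\pi^n}Q^n)(e)$, so that $|\xi_n(e)|\le2M$. Otherwise put $\xi_n(e)=0$.

Conditionally on the history before iteration $n$ and on $e$ being updated in it, $\xi_n(e)$ has mean zero. This also holds in a trial, because the exploration flags are independent and a retained target uses only non-exploratory choices of the other level.

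Starting from $W=0$ at any chosen iteration, and suppressing $e$, define

$$
W^{n+1}=(1-\alpha_n)W^n+\alpha_n\xi_n.\tag{A.1}
$$

Then

$$
Q^{n+1}-W^{n+1}=(1-\alpha_n)(Q^n-W^n)+\alpha_n\mathcal T_{\pi^n}Q^n.\tag{A.2}
$$

For the martingale $N_n=\sum_{j<n}\alpha_j\xi_j$, summation by parts gives

$$
|W^n|\le|W^k|\prod_{j=k}^{n-1}(1-\alpha_j)+2\sup_{j\ge k}|N_j-N_k|,\qquad n\ge k.\tag{A.3}
$$

Under Assumption 3a), $N_n$ converges a.s., so $W^n\to0$. Equation (A.2) then implies

$$
\liminf_n\mathcal T_{\pi^n}Q^n\le\liminf_nQ^n\le\limsup_nQ^n\le\limsup_n\mathcal T_{\pi^n}Q^n.\tag{A.4}
$$

*Proof of Theorem 2.* By monotonicity, $\underline Q_B\le Q[\pi]\le\overline Q_B$ for $\pi\in\Pi_B$. If a solution is supported in $B$, none of the choices it uses can satisfy (11). By induction, all solutions survive every round. In particular, the sets $B(z)$ remain nonempty.

Suppose that $\operatorname{dist}(\pi^n,\Pi_B)\to0$, which is trivially true for the initial support. Let

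$$
D=\limsup_n\max_e\big(Q^n(e)-\overline Q_B(e)\big)^+.
$$

Monotonicity, contraction and continuity in $\pi$ give $\limsup_n\mathcal T_{\pi^n}Q^n\le\overline Q_B+\bar\gamma D$. By (A.4), $D\le\bar\gamma D$, so $D=0$. The lower bound follows symmetrically.

A choice satisfying (11) is therefore eventually below its row maximum by a fixed positive amount. By Assumption 3b), its probability tends to zero. Hence $\operatorname{dist}(\pi^n,\Pi_B)\to0$ also for the next support, and induction proves (12). □

*Proof of Corollary 1.* The table $X((s,\omega,j),a)=\zeta Q^{\rm flat}(s,a)$ satisfies $\mathcal T^{\rm l}_{\pi^{\rm h}}X=X+r^{\rm int}$ for every $\pi^{\rm h}$. Hence

$$
X\le\underline Q^{\rm l}_B\le\overline Q^{\rm l}_B\le X+\frac1{1-\gamma}.
$$

The first round therefore deletes all actions that are suboptimal in the flat MDP. For every $\pi^{\rm l}$ supported on the remaining actions, $(s,\omega)\mapsto V^{\rm flat}(s)$ is the fixed point of (1). Both high-level bounds in (12) equal this table. □

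## Appendix B. Proof of Proposition 1

### B.1. The problem and its solutions

The states are $u_i,w_i$, with $i$ taken modulo $3$. The goals are $0,1$ and the actions are $\circ,+,-$. We omit the clock, since $T=1$.

From $u_i$, the action $-$ leads to $u_{i+1}$ and the other actions lead to $w_i$. From $w_i$, every action leads to $u_{i+1}$. Thus Assumption 2 holds, and each $u_i$ occurs in any six consecutive iterations.

All discount factors equal $\gamma=\eta^2$, where $\eta>0$ is a sufficiently small constant. The rewards are:

| | $\circ$ | $+$ | $-$ |
|---|---|---|---|
| $r$, at every state | $0$ | $10$ | $-1$ |
| $r^{\rm l}$, at $(u_i,1)$ | $0$ | $1+\gamma/2$ | $1$ |
| $r^{\rm l}$, elsewhere | $0$ | $-1$ | $-1$ |

Throughout this appendix, the constants in $O(\cdot)$ are absolute, and $n_0$ is large depending on $\eta$. Write

$$
y_i=Q^{\rm h}(u_i,1),\qquad x_i=\big(Q^{\rm l}((u_i,1),-)-1\big)/\gamma.
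$$

Initialize within $\gamma^2$ of the table with $Q^{\rm h}=0$ and $Q^{\rm l}=r^{\rm l}$, except that $y_1=1$ and all $x_i=1$.

By stability, $\|Q^n\|\le11$. Each entry is a convex combination of its initial value and its targets, so $Q^{{\rm l},n}=r^{\rm l}+O(\gamma)$. The low-level row maximum is thus $1+O(\gamma)$ at $(u_i,1)$ and $O(\gamma)$ elsewhere. Consequently, $Q^{{\rm l},n}((u_i,1),+)=1+\gamma/2+O(\gamma^2)$, and each target of $x_i$ equals $\omega^++O(\gamma)$. Also, $y_i$ stays in $[-1-O(\gamma),10+O(\gamma)]$, so it changes by at most $12\beta(n)$ in iteration $n$.

Call a choice a *mistake* if its entry is more than $\gamma/20$ below the row maximum. At $(u_i,0)$, the actions $\pm$ are mistakes. At $(u_i,1)$:

- $\circ$ is always a mistake;
- $-$ is a mistake if $x_i\le0.4$;
- $+$ is a mistake if $x_i\ge3/4$.

The same estimates hold at a solution, where no mistakes are made. There $Q^{{\rm h},*}(u_i,0)=O(\gamma)$ and $x_i=p_{i+1}+O(\gamma)$, with $p_i=\pi^{{\rm h},*}(1|u_i)$. Hence

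$$
\begin{aligned}
p_{i+1}=1&\ \Rightarrow\ y_i=-1+O(\gamma)\ \Rightarrow\ p_i=0,\\
p_{i+1}=0&\ \Rightarrow\ y_i=10+O(\gamma)\ \Rightarrow\ p_i=1.
\end{aligned}\tag{B.1}
$$

Because the cycle is odd, no $p_i$ can be $0$ or $1$. This proves a). Both goals are then optimal at each $u_i$, so every solution has $y_i=O(\gamma)$ for all $i$.

### B.2. An event of high probability

We use only two properties of the policies. For large $n$, every choice has probability at least $n^{-0.05}$. Moreover, the probability of a mistake is bounded by a deterministic sequence tending to zero. Both rules in the proposition have these properties.

In each lap around the cycle, every entry is visited with conditional probability at least a constant times $n^{-0.15}$. Since $\sum_n n^{-0.95}=\infty$, the conditional Borel–Cantelli lemma gives Assumption 3a).

Give iteration $n$ the *weight* $\beta(n)$. For an interval $J$ of iterations, let $|J|$ be its total weight and put $\varepsilon_J=\eta(1+|J|)$. With probability tending to one as $n_0\to\infty$, the following hold simultaneously.

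- **(E1)** In every $J$, the iterations whose goal or action is a mistake have weight at most $\varepsilon_J$.
- **(E2)** At all times and for every entry, the targets involving a mistake of the other level have total coefficient at most $\gamma$ in the convex combination forming that entry.
- **(E3)** In every $J$ with $|J|\ge\eta/20$, the step-sizes applied to each $x_i$ sum to at least $2$.

To see this, center each relevant indicator at its conditional mean, multiply by the step-size, and sum. The finitely many resulting martingales have variance at most $\sum_{n\ge n_0}n^{-1.2}$. By Doob's inequality, their suprema tend to zero in probability. This gives (E1) and, through (A.3), also (E2). For (E3), a passage through $u_i$ at iteration $n$ updates $x_i$ with conditional probability at least $n^{-0.1}$. The conditional means therefore sum over $J$ to at least $n_0^{0.1}(|J|/6-\beta(n_0))$, which tends to infinity.

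We work on this event from now on. By (E2), $Q^{{\rm h},n}(u_i,0)=O(\gamma)$. At $u_i$, goal $0$ is thus a mistake if $y_i\ge\eta$, and goal $1$ is a mistake if $y_i\le-\eta$. We claim that, at every iteration,

$$
y_i\ge2\eta\quad\Longrightarrow\quad x_{i-1}\ge3/4.\tag{B.2}
$$

Look back over an interval of weight between $\eta/20$ and $\eta/12$. There $y_i\ge\eta$, so every target of $x_{i-1}$ without a high-level mistake is $1+O(\gamma)$. By (E2) and (E3), $x_{i-1}\ge1-\exp(-2)-O(\gamma)\ge3/4$. If no such interval fits after $n_0$, look back to $n_0$ and use the initial value of $x_{i-1}$ in place of (E3).

### B.3. Counting inequalities

For an interval $J$, let $G_i$ be the weight of the iterations at $(u_i,1)$. Let $U_i$ and $D_i$ be the weights of those among them with actions $+$ and $-$, respectively. By (E1),

$$
G_i=U_i+D_i+O(\varepsilon_J),\qquad G_i\ge|J|/6-O(\varepsilon_J)\ \text{ if }y_i\ge\eta\text{ throughout }J.\tag{B.3}
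$$

Put $\tilde y_i=\max\{y_i,-2\eta\}$. At a visit to $(u_i,1)$ without a mistake, $y_i>-\eta$, so $\tilde y_i$ and $y_i$ have the same increment. Other visits change $\tilde y_i$ by $O(\beta(n))$. The total increment over $J$ is therefore

$$
\Delta_J\tilde y_i=10U_i-D_i-\sum_{n\in J\text{ at }(u_i,1)}\beta(n)\tilde y_i^{\,n}+O(\varepsilon_J).\tag{B.4}
$$

Next put $\tilde x_i=\max\{x_i,1/3\}$. When $-$ is played at $(u_i,1)$ and is not a mistake, $x_i>0.4$, so the increment of $\tilde x_i$ is at most $\alpha(n)(\omega^+-1/3)$. When it is a mistake, the same bound holds up to $O(\alpha(n))$.

Multiply these inequalities by the decreasing factor $\beta(n)/\alpha(n)=n^{-0.2}$ and sum over $J$. The left side is $O(n_0^{-0.2})$ by summation by parts. Each term with $\omega^+=1$ is followed by a visit to $(u_{i+1},1)$, so these terms have weight at most $G_{i+1}+2\beta(n_0)$. Thus

$$
D_i\le3G_{i+1}+O(\varepsilon_J).\tag{B.5}
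$$

### B.4. The iterates avoid all solutions

A *phase $i$* starts with $y_i\ge1/2$ and $y_{i-1}\le2\eta$, and ends when $y_i$ first falls below $2\eta$. The initialization starts a phase $1$. We show that the end of a phase $i$ starts a phase $i+1$. All intervals below lie within phase $i$.

By (B.2) and (E1), $U_{i-1}\le\varepsilon_J$. Equations (B.3) and (B.4) then give

$$
\Delta_J\tilde y_{i-1}\le-G_{i-1}+O(\varepsilon_J).\tag{B.6}
$$

During an excursion of $y_{i-1}$ above $2\eta$, the right side is at most $-|J|/6+O(\eta)(1+|J|)\le O(\eta)$. Hence $\tilde y_{i-1}=O(\eta)$ throughout the phase. Inserting this in (B.6) gives $G_{i-1}=O(\varepsilon_J)$ for every $J$. Since $i+2\equiv i-1$, (B.5) yields $D_{i+1}=O(\varepsilon_J)$.

Let $L=\tilde y_i+\tilde y_{i+1}$. If $L\le1$ throughout $J$, both summands are at most $1+2\eta$, and (B.3)–(B.5) give

$$
\begin{aligned}
\Delta_JL&\ge9U_i-2D_i+9G_{i+1}-O(\varepsilon_J)\\
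&\ge9U_i+D_i-O(\varepsilon_J)\ \ge\ |J|/7-O(\eta).
\end{aligned}
$$

Apply this from the start of the phase, or from the last time $L$ exceeded $1$. When weight $t$ has elapsed in the phase, we obtain

$$
L\ge\min\{1,\ 1/2+t/7\}-O(\eta).\tag{B.7}
$$

If the phase ends, then $t\ge(1/2-2\eta)/12\ge1/25$ and $y_i<2\eta$. For small $\eta$, (B.7) gives $y_{i+1}\ge1/2$, so a phase $i+1$ starts.

It follows from (B.7) that $\max_iy_i\ge1/5$ at all times. Every solution has $y_i=O(\gamma)$, so $\|Q^n-Q^*\|\ge1/6$.

Finally, suppose that $Q^n$ converges. Some $y_i$ then has limit at least $1/5$, so $\pi^{{\rm h},n}(1|u_i)\to1$. By (A.4), the implications (B.1) hold a.s. with probabilities and entries replaced by their limits. Following them once around the cycle gives $\pi^{{\rm h},n}(1|u_i)\to0$, a contradiction. □

**Remark 2 (The assumptions of [1]).** The Boltzmann rule above is Lipschitz for each $n$, explores infinitely often, and is greedy in the limit in the sense of Assumption 3b).

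The stronger reading of [1, Assumption 5], that $\pi^n$ approaches the unique greedy policy of $Q^n$, does not help. Along any fixed history the updates are bi-Lipschitz maps of the table, so for almost every initialization no tie ever occurs. Only finitely many tables are reachable at time $n$, so a sufficiently cold Boltzmann policy is within $1/n$ of greedy on all of them. Mixing it with the uniform policy, with weight $n^{-0.04}$, gives both properties used in B.2.

Assumption 7 of [1] concerns the policy at $cQ$ as $c\to\infty$ and is used there only for boundedness. On compact sets excluding $Q=0$, it can be arranged by first projecting each level's table radially onto the ball of radius $11$, which changes no iterate. If imposed on neighbourhoods of $Q=0$, it would force any continuous policy map to be constant, and so would exclude Boltzmann policies altogether.

## Appendix C. Proof of Theorem 1

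*Proof of Lemma 1.* We first prove an error bound for values and then transfer it to policies. The polyhedral description in Step 2 is closely related to the result of Hansen and Nie [22] that equilibria of two-player turn-based games can be found within PPAD. Below, $C$ denotes constants depending only on the problem.

*Step 1: values of both levels at all decision points.* For $v=(v^{\rm h},v^{\rm l})\in\mathbb R^{\mathcal Z}\times\mathbb R^{\mathcal Z}$ and $i\in\{{\rm h},{\rm l}\}$, define

$$
\begin{aligned}
D^i_v(s,\omega)&=v^i(s,\omega,0)-v^i(s),\\
D^i_v(z,a)&=r^i(z,a)+\gamma^i\sum_{s^+}P(s^+|s,a)\,v^i(z')-v^i(z),\qquad z=(s,\omega,j).
\end{aligned}
$$

Here $r^{\rm h}(z,a)=r(s,a)$, while $z'=(s^+,\omega,j+1)$ if $j<T-1$ and $z'=s^+$ otherwise. Write $A_v(z,c)$ for the quantity belonging to the level that chooses at $z$, and $E_v(z,c)$ for that of the other level. Both are affine in $v$.

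The values $v_\pi$ of a pair $\pi$ form the unique solution of

$$
\sum_c\pi(c|z)A_v(z,c)=0,\qquad\sum_c\pi(c|z)E_v(z,c)=0\qquad(z\in\mathcal Z).\tag{C.1}
$$

Indeed, this linear system has matrix $I-K_\pi$, where $K_\pi$ is substochastic and $K_\pi^2$ has row sums at most $\max\{\gamma^{\rm h},\gamma^{\rm l}\}<1$. It also follows that $v_\pi$ is continuous in $\pi$.

Let $Q_\pi(z,c)=v^i_\pi(z)+A_{v_\pi}(z,c)$, where $i$ chooses at $z$. This is the fixed point of the operator obtained from $\mathcal T_\pi$ by replacing maxima with $\pi$-averages. For $\pi\in\Pi_B$, the replacement changes the image of $Q[\pi]$ by at most $\phi_B(\pi)$. Hence

$$
\|Q_\pi-Q[\pi]\|\le\frac{\phi_B(\pi)}{1-\bar\gamma},\qquad\operatorname{gap}_B(Q_\pi)\le C\phi_B(\pi).
$$

Since $v_\pi^i(z)$ is an average of $Q_\pi(z,c)$ over $c\in B(z)$, the vector $v_\pi$ violates the linear constraints

$$
A_v(z,c)\le0\quad(c\in\mathcal C(z)),\qquad A_v(z,c)=0\quad(c\in B(z))\tag{C.2}
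$$

by at most $C\phi_B(\pi)$. Conversely, if $v_\pi$ satisfies (C.2), the averages equal the maxima, so $Q_\pi=Q[\pi]$ and $\phi_B(\pi)=0$. Thus $\pi\in\Pi_B$ belongs to $\Pi_B^*$ exactly when $v_\pi$ satisfies (C.2).

*Step 2: an error bound for values.* Let $\mathcal V=\{v_\pi:\pi\in\Pi_B^*\}$, a nonempty compact set. For each selection $\sigma$ of two choices $c_z^-,c_z^+\in B(z)$ at every $z$, possibly equal, let $\mathcal K_\sigma$ be the polyhedron defined by (C.2) and

$$
E_v(z,c_z^-)\le0\le E_v(z,c_z^+)\qquad(z\in\mathcal Z).\tag{C.3}
$$

If $v\in\mathcal K_\sigma$, a suitable mixture of $c_z^-$ and $c_z^+$ satisfies (C.1) at each $z$. Hence $\mathcal K_\sigma\subseteq\mathcal V$. On the other hand, for every $\pi\in\Pi_B$, (C.1) shows that $v_\pi$ satisfies (C.3) exactly for some $\sigma$.

Hoffman's theorem [23] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. If this $\mathcal K_\sigma$ is nonempty, we obtain

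$$
\operatorname{dist}(v_\pi,\mathcal V)\le C\phi_B(\pi).\tag{C.4}
$$

If it is empty, the largest violation has a positive minimum on the compact set $\{v_{\pi'}:\pi'\in\Pi\}$. Then $\phi_B(\pi)$ is bounded below by a positive constant, and (C.4) holds after enlarging $C$. There are finitely many selections, so (C.4) holds on all of $\Pi_B$.

*Step 3: choice of $\pi^\circ$.* Choose $v^\circ=v_{\pi^\circ}\in\mathcal V$, with $\pi^\circ\in\Pi_B^*$, to maximize the number of pairs $(z,c)$, $c\in B(z)$, for which $E_v(z,c)\neq0$.

For $v\in\mathcal V$ close to $v^\circ$, the quantities that are nonzero at $v^\circ$ remain bounded away from zero. By maximality, all the others remain zero. There is therefore $\mu>0$ such that, for all $v\in\mathcal V$ near $v^\circ$,

$$
E_v(z,c)=0\quad\text{or}\quad|E_v(z,c)|\ge\mu\qquad(z\in\mathcal Z,\ c\in B(z)).\tag{C.5}
$$

*Step 4: correcting the policy.* Let $\pi\in\Pi_B$ be within $\rho$ of $\pi^\circ$, and let $v\in\mathcal V$ be nearest to $v_\pi$. Then $\|v-v^\circ\|\le2\|v_\pi-v^\circ\|$, so (C.5) holds if $\rho$ is small. By (C.1) and (C.4), the numbers

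$$
b_z=\sum_c\pi(c|z)E_v(z,c)
$$

satisfy $|b_z|\le C\phi_B(\pi)$. We modify each row of $\pi$ so that $b_z$ vanishes. Suppose $b_z>0$; the negative case is symmetric.

- If some $c\in B(z)$ has $E_v(z,c)<0$, mix the row with the point mass at $c$, using weight $b_z/(b_z+|E_v(z,c)|)\le b_z/\mu$.
- Otherwise $E_v(z,\cdot)\ge0$ on $B(z)$. Because $v\in\mathcal V$, (C.1) provides $c_0\in B(z)$ with $E_v(z,c_0)=0$. By (C.5), the choices with positive $E_v$ have total probability at most $b_z/\mu$. Move this probability to $c_0$.

The resulting $\pi'\in\Pi_B$ satisfies both equations in (C.1) at $v$, since $A_v$ vanishes on $B$. Hence $v_{\pi'}=v$ and $\pi'\in\Pi_B^*$. Finally, $\|\pi'-\pi\|\le C\phi_B(\pi)/\mu$. □

*Proof of Lemma 2.* Condition on the history at the start of trial $m$, so that $\pi,\delta,\ell$ are fixed. For the estimates, imagine the trial continued indefinitely with these parameters. Note that $\epsilon<1/2$ and $m/\delta\le\exp(\ell)$.

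*Duration.* An exploratory decision produces any prescribed choice with probability at least $1/\max\{|\mathcal A|,|\Omega|\}$. By Assumption 2, a bounded sequence of choices reaches any given state at a decision epoch with positive probability. Every state has a predecessor, so every low-level state can be reached as well. Once an entry is visited, it is updated provided at most $T$ specified decisions are non-exploratory, which has probability at least $2^{-T}$.

Treating the entries one after another gives constants $H,c,k$, depending only on the problem, such that any $H$ consecutive iterations update all entries with conditional probability at least $c\epsilon^k$. Divide time into blocks of length $H$, and call a block successful if it updates all entries. The trial is over after

$$
N=\lceil2\ell/(1-\bar\gamma)\rceil\,\lceil1/\alpha\rceil=O(\ell^3/\delta^2)
$$

successful blocks, so it ends a.s.

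The number of successes in $\ell^4/\delta^2$ iterations stochastically dominates a binomial variable with mean of order $\ell^4\delta^{-2}(\log\ell)^{-k}$. This mean is at least $2N$ for large $\ell$. By Chernoff's bound, a) fails with probability at most $\exp(-N/4)\le\exp(-\ell^2/4)$.

*Noise.* Start (A.1) at the beginning of the trial, and let $\nu=(1-\bar\gamma)\delta/8$. After any fixed number of updates of $e$, the value $W(e)$ is a weighted sum of martingale differences bounded by $2M$. The squared weights sum to at most $\sum_{j\ge0}\alpha^2(1-\alpha)^{2j}\le\alpha$. Azuma's inequality gives

$$
\mathbb P(|W(e)|>\nu)\le2\exp\Big(-\frac{\nu^2}{8M^2\alpha}\Big)=2\exp\Big(-\frac{(1-\bar\gamma)^2\ell^2}{512M^2}\Big).
$$

Take a union bound over the $d$ entries and their first $\ell^4/\delta^2\le\ell^4\exp(2\ell)$ updates. For all $m$ beyond a deterministic threshold, a) holds and $\|W^n\|\le\nu$ throughout the trial, except with probability at most $\exp(-2\ell)\le m^{-2}$. By Borel–Cantelli, there are a.s. only finitely many exceptions.

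*Contraction.* In a non-exceptional trial, put $X^n=Q^n-Q[\pi]-W^n$ and $b=\bar\gamma\nu/(1-\bar\gamma)$. By (A.2), each update moves $X(e)$, with step-size $\alpha$, towards a number of absolute value at most $\bar\gamma(\|X^n\|+\nu)$.

Suppose $\|X\|\le b+D$ at the start of a sweep, with $D\ge0$. By induction this bound persists, and all these numbers have absolute value at most $b+\bar\gamma D$. Since $(1-\alpha)^{1/\alpha}\le1/2$, the sweep ends with

$$
\|X\|\le b+\frac{1+\bar\gamma}{2}D.
$$

Initially we may take $D=\|Q^{\rm start}-Q[\pi]\|\le2M$. As $b+\nu=\delta/8$, part b) follows. After all sweeps,

$$
\|Q^n-Q[\pi]\|\le\delta/8+2M\exp(-\ell)\le\delta/8+2M\delta/m,
$$

which proves c) for $m\ge16M$. □

*Proof of Theorem 1.* Part b) was proved in Appendix A. For a), we work on the event of Lemma 2. The map $\operatorname{gap}_B$ is $2$-Lipschitz, so $\phi_B$ is $2\Lambda$-Lipschitz by (4). For an accurate trial, Lemma 2c) gives

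$$
\phi_B(\pi)\le\delta/2\ \Rightarrow\ \text{the trial passes}\ \Rightarrow\ \phi_B(\pi)\le3\delta/2.\tag{C.6}
$$

*There is a last attempt.* Fix a support $B^\circ$ with $\Pi^*_{B^\circ}\neq\emptyset$, and take $\pi^\circ,\kappa,\rho$ from Lemma 1. Call an attempt *good* if its initial draw satisfies

$$
B=B^\circ,\qquad R\ge\max\{4\Lambda,\,3\kappa,\,3/\rho\},\qquad\|\bar\pi-\pi^\circ\|\le1/R.
$$

Consider a good attempt all of whose trials are accurate. Its radii sum to at most $2/R$, so all tested pairs lie within $3/R\le\rho$ of $\pi^\circ$. We claim that $\operatorname{dist}(\bar\pi,\Pi_B^*)\le\varrho$ at the start of each stage.

This is true initially. If it holds at some stage, the search cube contains a point of $\Pi_B^*$. Some candidate is within $\varrho/R^2=\delta/R$ of that point and has $\phi_B\le2\Lambda\delta/R\le\delta/2$. By (C.6), the stage produces a pass. Whichever candidate $\pi$ passes first, (9) and (C.6) give

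$$
\operatorname{dist}(\pi,\Pi_B^*)\le\frac{3\kappa\varrho}{2R}\le\frac\varrho2.
$$

This proves the claim and shows that the attempt never ends.

The initial draws are independent, and each is good with the same positive probability. If there were infinitely many attempts, a.s. a good one would start after the last inaccurate trial. That attempt would never end, which is a contradiction. So there is a last attempt, not necessarily a good one. It has infinitely many stages, because each stage consists of finitely many finite trials.

*The last attempt converges.* Its stage $j\ge0$ has radius $\varrho_j=2^{-j}/R$ and tolerance $\delta_j=2^{-j}/R^2$. The anchor moves by at most $\varrho_j$ in that stage. Hence the anchors converge to some $\pi^*\in\Pi_B$, and every pair tested in stage $j$ is within $3\varrho_j$ of $\pi^*$. By (C.6) and continuity, $\phi_B(\pi^*)=0$. Thus $(Q^*,\pi^*)$ is a solution, where $Q^*=Q[\pi^*]$.

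For large $j$, Lemma 2c) and (4) show that every trial of stage $j$ ends with

$$
\|Q^n-Q^*\|\le\delta_j/4+3\Lambda\varrho_j=O(2^{-j}).
$$

Each trial of stage $j$ starts where a trial of stage $j$ or $j-1$ ended. By Lemma 2b) and (4), every iteration $n$ of stage $j$ therefore satisfies

$$
\|Q^n-Q^*\|+\|\pi^n-\pi^*\|=O(2^{-j}).\tag{C.7}
$$

*The rate.* A stage contains at most $(2R^2)^d$ trials. In stage $j$ we thus have $m=O(j)$ and $\ell=O(j)$. Summing the bound of Lemma 2a) over the stages gives $n=O(j^44^j)$ for every iteration $n$ of stage $j$.

The last trial of stage $j-1$ lasted at least $1/\alpha\ge4^{j-1}$ iterations, so $j=O(\log n)$. Consequently,

$$
2^{-j}=O(j^2/\sqrt n)=O(\log^2n/\sqrt n),
$$

and (10) follows from (C.7). □
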